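# Resample the State: A Short Proof of the Trait–State Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

A label that averages a latent process over a long horizon varies for two reasons: individuals differ in a permanent trait, and their transient states have not yet averaged out. For labels $\Theta_{g,T}=T^{-1}\int_0^T g\{Z(t)\}\,dt$ of a Gaussian process, Zhang (2026a) proved that these sources contribute a constant and a term of order $T^{-1}$ to the variance, and computed both. We give a more elementary proof. Resampling the state identifies the constant without any expansion. The remaining variance, multiplied by $T$, is the running mean of a nondecreasing function, so it converges without a summability hypothesis. Hermite polynomials enter only through Mehler's formula, which we also prove. The same steps yield Zhang's effective-span theorem under one integrability condition in place of three.

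## Introduction

A short recording can predict a long-horizon label well while revealing little about how an individual changes. The reason is that the permanent component survives temporal averaging, while the transient component fades. The main theorem of Zhang (2026a, Theorem 1) makes this precise:

$$
\operatorname{Var}(\Theta_{g,T})=V_{\rm trait}(g)+\frac{A_{\rm state}(g)}{T}+o(T^{-1}).
$$

The original proof identifies the trait term in Hermite coordinates. It computes the conditional expectation of each Hermite polynomial, conditions the expansion of $g$ term by term, applies orthogonality, and recognizes the resulting series by Mehler's formula. The effective-span theorem repeats the conditioning for an observation window and then passes a limit through the series. Both calculations can be avoided, because only a covariance of conditional expectations is needed. That covariance is determined by the product of two correlations.

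Our contribution has three parts. First, we prove the full decomposition without conditioning any series and without a domination argument. Second, the proof gives more than the original statement: convergence is monotone, and it holds even when $A_{\rm state}(g)$ is infinite. Third, the same argument proves the effective-span theorem and shows that two of its hypotheses are redundant.

## Related Work

The model and both theorems are due to Zhang (2026a), and we know of no other proof of them. That paper uses posterior replicas of the whole process to establish a Bayes-risk identity, which Zhang (2026b) applies to the evaluation of undeployed protocols. Proposition 1 below is a scalar form of the same device, proved directly. Our observation is that it replaces the conditional Hermite calculations in both theorems.

Writing the variance of a conditional mean as a covariance between resampled copies is the pick-freeze method of sensitivity analysis (Sobol' 2001; Janon et al. 2014, Lemma 1.2). For Gaussian variables it expresses the semigroup property of the noise operator (O'Donnell 2014, Chapter 11). The formula for the variance of a time integral as an iterated integral of the covariance goes back to Taylor (1921). Neither idea is ours.

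Without a trait, the variance limit is a standard part of Breuer–Major theory (Breuer and Major 1983). Nualart and Tilva (2019, Lemma 3.1) prove it for continuous parameters with triangular weights and dominated convergence, as Zhang does. We borrow the Hermite-rank bound from that literature (see Arcones 1994, Lemma 1). Mehler's formula (Mehler 1866) and the degree argument by which we prove it are also classical.

## Temporal-Aggregate Labels

Let $X$ be a jointly measurable, centered, stationary Gaussian process with unit variance and correlation function $\rho$. Let $M\sim\mathcal N(0,1)$ be independent of $X$, and let $\phi$ be the standard normal density. For $\alpha\in[0,1]$ and $g\in L^2(\phi)$, set

$$
Z(t)=\sqrt\alpha\,M+\sqrt{1-\alpha}\,X(t),\qquad
\Theta_{g,T}=\frac1T\int_0^T g\{Z(t)\}\,dt .
$$

A *standard pair* is a jointly Gaussian pair of $\mathcal N(0,1)$ variables. For a standard pair $(U,V)$ with correlation $r$, write $C_g(r)=\operatorname{Cov}\{g(U),g(V)\}$. Define

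$$
\Delta(u)=C_g\{\alpha+(1-\alpha)\rho(u)\}-C_g(\alpha),\qquad
\tau_j=\int_0^\infty\rho(u)^j\,du .
$$

The function $\Delta$ is even, and by definition

$$
\operatorname{Cov}\big[g\{Z(s)\},g\{Z(t)\}\big]=C_g(\alpha)+\Delta(t-s). \tag{1}
$$

All integrals are Lebesgue integrals. Since $\mathbb E\,g\{Z(t)\}^2$ is finite and constant in $t$, Fubini's theorem lets covariances and conditional expectations pass through integrals over $[0,T]$.

## Resampling as a Common Tool

**Proposition 1 (Correlations multiply).** *If $(U,W)$ and $(V,W)$ are standard pairs with correlations $p$ and $q$, then*

$$
\operatorname{Cov}\big[\mathbb E\{g(U)\mid W\},\ \mathbb E\{g(V)\mid W\}\big]=C_g(pq). \tag{2}
$$

*Proof.* As a function of $W$, each conditional expectation depends only on the law of its own pair. We may therefore take

$$
U=pW+\sqrt{1-p^2}\,N,\qquad V=qW+\sqrt{1-q^2}\,N',
$$

with $W,N,N'$ independent standard normals. Now $U$ and $V$ are independent given $W$, so the left side of (2) equals $\operatorname{Cov}\{g(U),g(V)\}$. They also form a standard pair with correlation $pq$. ∎

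## Trait–State Limits

The Hermite polynomials $H_k=(-1)^k\phi^{(k)}/\phi$ are monic of degree $k$ and form an orthogonal basis of $L^2(\phi)$, with squared norms $k!$ (Nourdin and Peccati 2012, Chapter 1). This is the only fact about them that we quote. With $a_k(g)=\int gH_k\phi$, Mehler's formula reads

$$
C_g(r)=\sum_{k\ge1}\frac{a_k(g)^2}{k!}\,r^k,\qquad -1\le r\le1. \tag{3}
$$

To prove it, write $V=rU+\sqrt{1-r^2}\,N$ with $U,N$ independent standard normals. For fixed $N$, the polynomial $H_k(V)-r^kH_k(U)$ has degree less than $k$ in $U$, so it is orthogonal to $H_j(U)$ for $j\ge k$. Hence $\mathbb E\{H_j(U)H_k(V)\}=k!\,r^k\,\mathbf 1\{j=k\}$ for $j\ge k$, and by symmetry for all $j,k$. Taking the inner product of the $L^2$ expansions of the centered variables $g(U)$ and $g(V)$ gives (3).

**Theorem 1 (Trait–state decomposition).** *Let $0\le\rho\le1$ and $g\in L^2(\phi)$. Then*

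$$
V_{\rm trait}(g):=C_g(\alpha)=\operatorname{Var}\big[\mathbb E\{g(Z(t))\mid M\}\big], \tag{4}
$$

$$
A_{\rm state}(g):=2\int_0^\infty\Delta(u)\,du
=2\sum_{k\ge1}\frac{a_k(g)^2}{k!}\sum_{j=1}^k\binom kj\alpha^{k-j}(1-\alpha)^j\tau_j\ \in[0,\infty], \tag{5}
$$

*and, as $T\to\infty$,*

$$
T\{\operatorname{Var}(\Theta_{g,T})-V_{\rm trait}(g)\}\ \uparrow\ A_{\rm state}(g). \tag{6}
$$

*In particular, if the series is finite, then $\operatorname{Var}(\Theta_{g,T})=V_{\rm trait}(g)+A_{\rm state}(g)/T+o(T^{-1})$.*

*Proof.* Equation (4) is (2) with $W=M$, $U=V=Z(t)$ and $p=q=\sqrt\alpha$.

By (3) and the binomial theorem,

$$
\Delta(u)=\sum_{k\ge1}\frac{a_k(g)^2}{k!}\sum_{j=1}^k\binom kj\alpha^{k-j}(1-\alpha)^j\rho(u)^j .
$$

Every term is nonnegative, so $\Delta\ge0$ and termwise integration gives (5).

Put $S(t)=2\int_0^t\Delta(u)\,du$. Integrating (1) over $[0,T]^2$, as twice the integral over $s<t$, gives

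$$
T\{\operatorname{Var}(\Theta_{g,T})-C_g(\alpha)\}
=\frac2T\int_0^T\!\!\int_0^t\Delta(t-s)\,ds\,dt
=\frac1T\int_0^T S(t)\,dt. \tag{7}
$$

The function $S$ increases to $A_{\rm state}(g)$, and therefore so does its running mean. ∎

This completes the proof of the main theorem. The same formulas give the error term and show what finiteness of the series means.

**Corollary 1 (Remainder and finiteness).** *In the setting of Theorem 1, if $A_{\rm state}(g)<\infty$, then for every $T>0$,*

$$
\operatorname{Var}(\Theta_{g,T})=V_{\rm trait}(g)+\frac{A_{\rm state}(g)}T-\frac2{T^2}\int_0^\infty\min(u,T)\,\Delta(u)\,du .
$$

*If $0<\alpha<1$ and $g$ is not almost everywhere constant, then $A_{\rm state}(g)<\infty$ if and only if $\tau_1<\infty$.*

*Proof.* Insert $S(t)=A_{\rm state}(g)-2\int_t^\infty\Delta(u)\,du$ into (7) and exchange the two integrals. For the second claim, $\tau_j\le\tau_1$ and (5) give $A_{\rm state}(g)\le2C_g(1)\tau_1$. Conversely, for any $k\ge1$ with $a_k(g)\ne0$, the term $j=1$ in (5) is a positive multiple of $\tau_1$. ∎

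In particular, the error is $O(T^{-2})$ when $\int_0^\infty u\Delta(u)\,du<\infty$, which recovers the refinement in Zhang's supplement.

**Remark (The series contains Mehler's formula).** Any proof of (5) also yields (3) on $[0,1)$. Let $D(r)$ be the difference between the two sides of (3), and take $\rho(u)=(1-|u|)_+$, the correlation of unit Brownian increments. Then (5) says that $\int_\alpha^1D(r)\,dr=(1-\alpha)D(\alpha)$ for every $\alpha<1$. This forces $D$ to be differentiable with $D'=0$, and $D(0)=0$. So the one Hermite identity that we retain is already part of the statement.

## Effective Time by the Same Argument

Fix $\alpha<1$ and condition on $M=m$. The label becomes

$$
\Theta=\frac1T\int_0^Tf\{X(t)\}\,dt,\qquad f(x)=g(\sqrt\alpha\,m+\sqrt{1-\alpha}\,x).
$$

Here $f\in L^2(\phi)$, because the $\mathcal N(\sqrt\alpha\,m,1-\alpha)$ density is at most a constant multiple of $\phi$. Assume $f$ is not almost everywhere constant. Put $b_k=a_k(f)^2/k!$, and let $d$ be the least $k\ge1$ with $b_k>0$. In this section $\rho$ may change sign.

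We observe the average of $X$ over a window of length $w$ centered at $t_0$, plus independent $\mathcal N(0,\nu^2)$ noise. The observation has variance $\eta(w)+\nu^2$, assumed positive, where $\eta(w)=2w^{-2}\int_0^w(w-u)\rho(u)\,du$. Let $W$ be the standardized observation. Its correlation with $X(t_0+u)$ is

$$
r_w(u)=\frac1{w\sqrt{\eta(w)+\nu^2}}\int_{-w/2}^{w/2}\rho(u-v)\,dv. \tag{8}
$$

Write $J_k(w)=\int_{\mathbb R}r_w(u)^k\,du$ and $\mathcal I_{\rm state}(w\mid m)=\operatorname{Var}\{\mathbb E(\Theta\mid W)\}/\operatorname{Var}(\Theta)$. The window is *interior* if $t_0\to\infty$ and $T-t_0\to\infty$, as for $t_0=T/2$.

**Theorem 2 (State-effective span).** *Suppose the window is interior, $\rho\in L^d(\mathbb R)$, and the denominator below is nonzero. Then $\mathcal I_{\rm state}(w\mid m)=\ell_g(w;m)/T+o(T^{-1})$, where*

$$
\ell_g(w;m)=\frac{\iint_{\mathbb R^2}C_f\{r_w(s)r_w(t)\}\,ds\,dt}{2\int_0^\infty C_f\{\rho(u)\}\,du}
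=\frac{\sum_{k\ge d}b_kJ_k(w)^2}{2\sum_{k\ge d}b_k\tau_k}. \tag{9}
$$

*All integrals and series in (9) converge absolutely. For the mean label $g(z)=z$, and for the occupation label $g(z)=\mathbf 1\{z>c\}$ with $a=(c-\sqrt\alpha\,m)/\sqrt{1-\alpha}$, the spans are respectively*

$$
\frac{2\tau_1}{\eta(w)+\nu^2}
\qquad\text{and}\qquad
\frac{\sum_{k\ge1}H_{k-1}(a)^2J_k(w)^2/k!}{2\sum_{k\ge1}H_{k-1}(a)^2\tau_k/k!}.
$$

*Proof.* By (8) and Jensen's inequality, $r_w\in L^d(\mathbb R)$. Also $\sum_kb_k|r|^k\le C_f(1)|r|^d$ for $|r|\le1$. Hence both integrals in (9) converge absolutely, and Fubini's theorem applied to (3) turns them into the stated series.

Proposition 1, applied to $f$, gives

$$
T^2\operatorname{Var}\{\mathbb E(\Theta\mid W)\}=\iint_{[-t_0,\,T-t_0]^2}C_f\{r_w(s)r_w(t)\}\,ds\,dt,
$$

which tends to the numerator of (9). Identity (7) does not depend on the sign of $\rho$. Applied to $f$ with $\alpha=0$, it shows that $T\operatorname{Var}(\Theta)$ is the running mean of $t\mapsto2\int_0^tC_f\{\rho(u)\}\,du$, which tends to the denominator. Dividing the two limits proves the expansion.

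For the mean label only $b_1$ is nonzero, and (8) gives $J_1(w)=2\tau_1/\sqrt{\eta(w)+\nu^2}$. For the occupation label, $a_k(f)=\int_a^\infty H_k\phi=\phi(a)H_{k-1}(a)$, and $\phi(a)^2$ cancels in (9). ∎

Zhang's Theorem 2 assumes integrability of the relevant powers of $r_w$, finiteness of the $J_k(w)^2$ series, and finiteness of the $\tau_k$ series. The last condition includes the existence of a finite $\tau_d$, which means $\rho\in L^d$. The other two then follow. A nonzero denominator is implicit in the original formulas.

## Comparison with the Original Proofs

| Step | Zhang (2026a) | This note |
|---|---|---|
| Trait term | Conditional Hermite identity, termwise conditioning, orthogonality, Mehler's formula | Resampling and $\sqrt\alpha\cdot\sqrt\alpha=\alpha$ |
| Long-horizon limit | Triangular weights, integrability of $\Delta$, dominated convergence | Running mean of a nondecreasing function |
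| Series for $A_{\rm state}$ | Mehler's formula (quoted) and the binomial theorem | The same, with Mehler's formula proved |
| Variance explained by a window | Conditional Hermite identity, orthogonality, a limit through an infinite series | Resampling and one integral over a growing square |

## Limitations and Conclusion

The original proof is already short, and every tool used here is classical. The simplification consists in removing steps. The binomial calculation behind (5) is unchanged, and the remark above shows that its Gaussian input is contained in the theorem itself. We do not revisit Zhang's boundary-localization theorem, which follows directly from Plackett's identity, or the numerical experiments.

Apart from that series, the decomposition rests on two facts: correlations multiply through a shared Gaussian variable, and a running mean inherits the limit of the function it averages. Taking the shared variable to be the trait gives Theorem 1, and taking it to be the observed window gives Theorem 2.
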